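# Near-Optimal Tracking in Every Dimension with Kernel Set-Membership Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Set-membership filters discard most of their data and replace the exact membership set by an ellipsoid. This paper shows that, with suitable recursions, these simplifications cost only a constant factor relative to the optimal nonlinear filter. The constant does not depend on the dimension, the kernel or the horizon, and no excitation or stability condition is needed. First, we change two scalars in the K-BEACON algorithm. For every time-varying Gaussian system in uniform noise, even under feedback, the resulting filter gains on average at least one bit of information per update. Its expected number of updates is at most 5.1 times the expected number of error-bound violations of any causal predictor. Second, a filter of the same form is optimal up to a universal constant for every log-concave system in any symmetric log-concave noise. This includes parameters and drifts that are uniform on arbitrary convex bodies. The filter needs only the covariances of the system, and its Riccati recursion determines the optimal cumulative error up to universal constants. The lower bound rests on the recently proved slicing theorem. Examples show that kernel least squares and the original K-BEACON can each lose an unbounded factor.**

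***Index Terms*—Set-membership filtering, kernel methods, tracking, nonlinear filtering, log-concave distributions.**

## I. Introduction

A set-membership filtering (SMF) algorithm changes its coefficients only when its error exceeds a bound. The bounding-ellipsoid algorithms [2], [3] also summarize the past by one vector and one matrix. Chen *et al.* [1] brought this approach to nonlinear systems with the kernel algorithm K-BEACON. In their experiment with uniform noise, it tracked a changing system better than kernel recursive least squares (KRLS) [4] while updating on fewer than 8% of the samples. Their analysis, however, is asymptotic and assumes that one fixed parameter fits all the data. It leaves open whether so simple a filter can compete with the best possible one, which keeps every sample and has unlimited computation.

Convergence results for the exact membership set concern a fixed parameter and usually require persistent excitation [6], [7]. Xu and Li [8] recently removed that requirement in a bandit setting, with a bound that is cubic in the dimension. Steady-state tracking of an ellipsoidal algorithm was studied in [9]. In non-Gaussian filtering, Masreliez [10] and Goggin [11] inserted the score function of the noise into the Kalman filter. The closest optimality result known to us is due to Banerjee and Gurvich [12]. They show that the ratio of the mean-squared error (MSE) of Goggin's filter to the optimum tends to one in a range of scaling regimes. That conclusion is sharper than ours where it applies, but it concerns a scalar autoregression and a smooth, everywhere positive noise density, which excludes bounded noise. Upper bounds for multivariate score-driven filters are given in [13].

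This paper presents two algorithms, D-BEACON (dilated BEACON) and LC-SMF (log-concave SMF), and proves the following:

- In uniform noise, D-BEACON is within a factor 5.1 of the optimal predictor for every Gaussian system and every bounded input sequence, including inputs generated by feedback.
- Its expected number of updates, and hence its expected dictionary size, is at most the number of bits that the data carry about the system.
- LC-SMF is within a universal constant of the optimal predictor for every log-concave system with exogenous inputs and every symmetric log-concave noise.
- In that setting, an explicit Riccati recursion gives the optimal cumulative error up to universal constants.

Several ingredients are borrowed. Dilation by a fixed factor goes back to Shor [14], and the Gaussian-process view of kernel tracking is that of [5]. We use the variational information bound of [15] and a comparator argument familiar from online regression [16]. The slicing theorem is due to Klartag and Lehec [17], building on Guan [18]. Its links with entropy and small-ball probabilities were developed in [19], [20].

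Section II states the model and Section III derives the algorithms. Section IV gives the theorems, Section V works out two examples, and Section VI concludes. The proofs are in the appendices.

*Notation:* Logarithms are natural, $\log^+x=\log\max\{x,1\}$, and $y^i=(y_1,\dots,y_i)$. Differential entropy, mutual information and relative entropy are $H$, $I$ and $\mathrm{KL}$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. A random vector is *isotropic* if it has zero mean and identity covariance.

## II. Kernel Adaptive Filtering of Time-Varying Systems

We consider the model

$$y_i=s_i+v_i,\qquad s_i=\mathbf u_i^{\mathrm T}\mathbf w_i^\circ,\qquad \mathbf w_i^\circ=\mathbf F_i\mathbf w_{i-1}^\circ+\mathbf q_i,\qquad \mathbf w_0^\circ=\mathbf 0. \tag{1}$$

Here $\mathbf u_i\in\mathbb R^{m(i)}$ is the kernelized version of an input $\mathbf x_i$. The matrices $\mathbf F_i$ are known and arbitrary. They may be rectangular, so the dictionary can grow. The vectors $\mathbf q_i$ are uncorrelated, with zero means and known covariances $\mathbf Q_i$, and $\mathbf q_1$ is the initial parameter. The system is called *Gaussian* or *log-concave* if $(\mathbf q_1,\dots,\mathbf q_n)$ is jointly so for every $n$.

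The noise is i.i.d. and independent of the system. It has an even log-concave density $p$ with variance $\sigma^2$.

The model does not require a finite dictionary. Suppose that $s_i=f(z_i)$ with $z_i=(i,\mathbf x_i)$, where $f$ is a centered Gaussian process with any bounded space-time kernel $\kappa$. Then (1) holds with $\mathbf w_i^\circ$ a vector of $i$ independent standard normal variables and $\mathbf u_i^{\mathrm T}$ the $i$th row of a Cholesky factor of the Gram matrix.

A *causal predictor* $\tilde s_i$ is any function of $y^{i-1}$ and the inputs up to time $i$. It may use the full law of the system. Besides the MSE, we use the loss

$$h(t)=1-\int\sqrt{p(v)p(v-t)}\,dv, \tag{2}$$

which measures how visible an error $t$ is through the noise. For noise uniform on $[-\gamma,\gamma]$,

$$h(t)=\min\{|t|/(2\gamma),1\}=\mathrm{Prob}\{|t+v_i|>\gamma\}. \tag{3}$$

In that case $h$ is both a clipped absolute error and the probability of violating the error bound. Our benchmark is

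$$\mathcal L_n^*=\inf\ \mathbb E\sum_{i=1}^n h(s_i-\tilde s_i),$$

where the infimum is over all causal predictors. In uniform noise, the optimal predictor is computed from the prior restricted to the exact membership set of the whole trajectory.

## III. Kernel SMF Algorithms

Both algorithms start from $\mathbf w_0=\mathbf 0$ and $\mathbf P_0=\mathbf 0$, and compute

$$\begin{aligned}
\bar{\mathbf w}_i&=\mathbf F_i\mathbf w_{i-1}, & \bar{\mathbf P}_i&=\mathbf F_i\mathbf P_{i-1}\mathbf F_i^{\mathrm T}+\mathbf Q_i,\\
\hat s_i&=\mathbf u_i^{\mathrm T}\bar{\mathbf w}_i, & e_i&=y_i-\hat s_i,\qquad G_i=\mathbf u_i^{\mathrm T}\bar{\mathbf P}_i\mathbf u_i .
\end{aligned} \tag{4}$$

They then choose a *step* $b_i$ and a *dilation* $\rho_i\ge1$, and set

$$\mathbf w_i=\bar{\mathbf w}_i+b_i\frac{\bar{\mathbf P}_i\mathbf u_i}{G_i},\qquad
\mathbf P_i=\bar{\mathbf P}_i-\Big(1-\frac1{\rho_i}\Big)\frac{\bar{\mathbf P}_i\mathbf u_i\mathbf u_i^{\mathrm T}\bar{\mathbf P}_i}{G_i}. \tag{5}$$

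The choice $(b_i,\rho_i)=(0,1)$ means no update. If $G_i=0$, then $s_i=\hat s_i$ (see Section III-C). Such instants are skipped and omitted from all sums. We write $\Delta_i=s_i-\hat s_i$.

### A. D-BEACON

Let the noise be uniform on $[-\gamma,\gamma]$, and let $\delta_i=\max\{|e_i|-\gamma,0\}$. In the form (5), K-BEACON uses $b_i=\mathrm{sgn}(e_i)\delta_i$ and $\rho_i=1+\delta_i/\gamma$. Its matrix therefore hardly changes when the excess $\delta_i$ is small.

Yet a small excess is very informative. If $|\Delta_i|\le2\gamma$ and the bound is violated, then $\delta_i$ is uniform on $[0,|\Delta_i|]$. It measures the error with a fixed relative accuracy, however small that error is. This suggests a fixed dilation.

**Algorithm 1** D-BEACON

1. Compute $e_i$ by (4).
2. If $|e_i|\le\gamma$, discard the sample (innovation check).
3. Otherwise apply (5) with

$$b_i=\mathrm{sgn}(e_i)\big(\delta_i+\min\{\delta_i/2,\gamma\}\big),\qquad \rho_i=\max\{4,\delta_i^2/\gamma^2\}. \tag{6}$$

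For a general kernel, start from $\hat f=0$ and $P=\kappa$. With $G_i=P(z_i,z_i)$, the update (5) becomes

$$\hat f\leftarrow\hat f+b_iP(\cdot,z_i)/G_i,\qquad P\leftarrow P-(1-1/\rho_i)P(\cdot,z_i)P(z_i,\cdot)/G_i .$$

Only samples that violate the bound enter the dictionary, and no separate sparsification rule is used.

### B. LC-SMF

For general noise, we derive the error bound from $p$. For $\epsilon>0$ and $x\ge0$, define

$$\psi_\epsilon(x)=\frac{p(x-\epsilon)-p(x+\epsilon)}{p(x-\epsilon)+p(x+\epsilon)},\qquad
J(\epsilon)=\int_0^\infty\psi_\epsilon(x)\,[p(x-\epsilon)-p(x+\epsilon)]\,dx, \tag{7}$$

where $0/0$ is read as $1$. The number $J(\epsilon)\in(0,1]$ is the Le Cam divergence between the two shifted densities. Let $\gamma_\epsilon$ be a point that splits the integral in (7) into equal halves. Put $\chi_\epsilon(x)=0$ for $|x|\le\gamma_\epsilon$, and otherwise

$$\chi_\epsilon(x)=\mathrm{sgn}(x)\Big[\frac{8\epsilon}{J(\epsilon)}\psi_\epsilon(|x|)+2(|x|-\gamma_\epsilon)\Big]. \tag{8}$$

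**Algorithm 2** LC-SMF

1. Compute $e_i$ and $G_i$ by (4), and let $\epsilon=\sqrt{G_i}$.
2. *Case 1* ($G_i\le\sigma^2$): set $k_i=J(\epsilon)/64$ and $\chi_i=\chi_\epsilon(e_i)$.
3. *Case 2* ($G_i>\sigma^2$): set $k_i=G_i/(G_i+\sigma^2)$ and $\chi_i=e_i$.
4. Apply (5) with $b_i=k_i\chi_i$ and $\rho_i=1/(1-k_i)$.

Case 2 is the Kalman update. In Case 1, the coefficients are corrected only if $|e_i|>\gamma_\epsilon$. For uniform noise, $J(\epsilon)=\epsilon/\gamma$ and $\gamma_\epsilon=\gamma$, so this is exactly the usual innovation check. The matrix $\mathbf P_i$ is updated at every instant, but it follows a Riccati recursion that does not involve the outputs.

### C. A Static Interpretation

For the analysis, the time variation can be removed. Fix a horizon $n$.

*Observation:* There are an isotropic vector $\boldsymbol\theta$, linear in $(\mathbf q_1,\dots,\mathbf q_n)$, and vectors $\mathbf a_i$, linear in $\mathbf u_i$, such that $s_i=\mathbf a_i^{\mathrm T}\boldsymbol\theta$. Run (5) on the regressors $\mathbf a_i$ with no time update, starting from $\boldsymbol\theta_0=\mathbf 0$ and $\mathbf S_0=\mathbf I$. The iterates $(\boldsymbol\theta_i,\mathbf S_i)$ give the same $\hat s_i$ and $G_i$ as (4). Moreover, let

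$$\lambda_i=\frac{\rho_i-1}{G_i},\qquad V_i(\mathbf z)=(\mathbf z-\boldsymbol\theta_i)^{\mathrm T}\mathbf S_i^{-1}(\mathbf z-\boldsymbol\theta_i),\qquad D_i=\mathbf a_i^{\mathrm T}(\mathbf z-\boldsymbol\theta_{i-1}).$$

Then, for every $\mathbf z$ and every index set $\mathcal T$,

$$V_i(\mathbf z)-V_{i-1}(\mathbf z)=\big[\rho_i(D_i-b_i)^2-D_i^2\big]/G_i, \tag{9}$$

$$\log\det\Big(\mathbf I+\sum_{i\in\mathcal T}\lambda_i\mathbf a_i\mathbf a_i^{\mathrm T}\Big)\ge\sum_{i\in\mathcal T}\log\rho_i. \tag{10}$$

If $\mathcal T$ contains all indices, then (10) is an equality and its matrix is $\mathbf S_n^{-1}$.

*Proof:* Write $\mathbf q_i=\mathbf B_i\boldsymbol\xi_i$ with $\boldsymbol\xi_i$ isotropic of dimension $\mathrm{rank}\,\mathbf Q_i$. Stack these blocks into $\boldsymbol\theta$, and let $\mathbf E_i$ select block $i$. Then $\mathbf w_i^\circ=\mathbf T_i\boldsymbol\theta$, where $\mathbf T_i=\mathbf F_i\mathbf T_{i-1}+\mathbf B_i\mathbf E_i$. Put $\mathbf a_i=\mathbf T_i^{\mathrm T}\mathbf u_i$.

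Block $i$ is untouched before time $i$, so $\mathbf E_i\boldsymbol\theta_{i-1}=\mathbf 0$, $\mathbf S_{i-1}\mathbf E_i^{\mathrm T}=\mathbf E_i^{\mathrm T}$ and $\mathbf T_{i-1}\mathbf E_i^{\mathrm T}=\mathbf 0$. Induction gives $\bar{\mathbf w}_i=\mathbf T_i\boldsymbol\theta_{i-1}$ and $\bar{\mathbf P}_i=\mathbf T_i\mathbf S_{i-1}\mathbf T_i^{\mathrm T}$.

The matrix inversion lemma gives $\mathbf S_i^{-1}=\mathbf S_{i-1}^{-1}+\lambda_i\mathbf a_i\mathbf a_i^{\mathrm T}$. In particular, $G_i=0$ only if $\mathbf a_i=\mathbf 0$. Expanding the square gives (9). For (10), add the terms in order. The partial sum before term $i$ is at most $\mathbf S_{i-1}^{-1}$, so that term multiplies the determinant by at least $1+\lambda_iG_i=\rho_i$. ∎

## IV. Optimality Analysis

The first theorem allows feedback. Each $\mathbf u_i$ may be any bounded function of $y^{i-1}$ and of a random seed that is independent of the system and the noise. This covers time-series prediction with $\mathbf x_i=[y_{i-1}\ y_{i-2}]^{\mathrm T}$. All predictors are compared on the same data.

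*Theorem 1:* Let the system be Gaussian and the noise uniform on $[-\gamma,\gamma]$. Let $N_n$ be the number of updates of D-BEACON up to time $n$. Let $I_n$ be the mutual information between $(\mathbf w_1^\circ,\dots,\mathbf w_n^\circ)$ and $y^n$, given the seed. Then, for every $n$,

$$\mathbb EN_n\le\frac{I_n}{\log2}\qquad\text{and}\qquad \mathbb EN_n=\mathbb E\sum_{i=1}^nh(\Delta_i)\le5.1\,\mathcal L_n^*. \tag{11}$$

*Proof:* See Appendix A. ∎

Thus no algorithm that uses the same innovation check can reduce the expected number of updates by more than a factor 5.1, whatever its memory.

The kernel and the drift rate may also be unknown within a list of $M$ candidates. Run one filter per candidate, predict with their weighted median, and halve the weight of a filter whenever it violates the bound. When the median violates the bound, so do filters carrying half of the weight. The weighted-majority argument [21] then bounds the expected number of violations by $2.41(5.1\,\mathcal L_n^*+\log_2M)$.

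The second theorem removes both the Gaussian assumption and the uniform one. Random inputs that are independent of the system and the noise are covered by conditioning.

*Theorem 2:* Let the system be log-concave, let $p$ be any even log-concave density, and let the inputs be deterministic. Let $G_i$, $k_i$ and $\Delta_i$ be generated by LC-SMF. Put $K_n=\sum_{i\le n}k_i$ and $\mathrm{MMSE}_i=\mathbb E\,\mathrm{Var}(s_i\mid y^{i-1})$. Then, for every $n$,

$$cK_n\le\mathcal L_n^*\le\mathbb E\sum_{i=1}^nh(\Delta_i)\le CK_n, \tag{12}$$

$$cK_n\le\sum_{i=1}^n\frac{k_i}{G_i}\,\mathrm{MMSE}_i\le\sum_{i=1}^n\frac{k_i}{G_i}\,\mathbb E\Delta_i^2\le CK_n. \tag{13}$$

The constants do not depend on $n$, the dimensions, the inputs, the matrices $\mathbf F_i$, or the laws of the system and the noise.

*Proof:* See Appendices B and C. ∎

*Corollary:* If, in addition, $G_i\to G\in(0,\infty)$, then all limit points of the time-averaged MSE of LC-SMF, and of the optimal nonlinear predictor, lie in $[cG,CG]$.

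*Proof:* By Lemma 2 in Appendix B, the weights $k_i/G_i$ are eventually within universal factors of $h(\sqrt G)/G$. Divide (13) by $n$. ∎

For instance, let each $\mathbf q_i$ be uniform on a centered convex body, independently over time. Knowing the exact shapes of these bodies and keeping all the data then improves the cumulative error by at most a constant factor, in any dimension.

## V. Examples

Both examples are analytical and use uniform noise.

### A. Example 1: Comparison with KRLS

Let $s_i$ be a scalar random walk whose steps are log-concave with variance $q^2$. Assume that $G=(64\gamma q^2)^{2/3}\le\sigma^2$. The Riccati recursion is

$$G_{i+1}=G_i-G_i^{3/2}/(64\gamma)+q^2,\qquad G_1=q^2 .$$

This map is increasing on $[0,\sigma^2]$, so $G_i$ increases to $G$. By the Corollary, the optimal MSE is of order $(\gamma q^2)^{2/3}$. LC-SMF attains this order and, by (3) and (12), corrects its estimate on a fraction of order $(q/\gamma)^{2/3}$ of the samples.

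KRLS is linear in the outputs for every forgetting factor. Its steady-state MSE is therefore at least the Kalman value $g$, which solves $g^2=q^2(g+\sigma^2)$ and exceeds $q\sigma$. For slow drift, KRLS loses a factor of at least $c(\gamma/q)^{1/3}$.

### B. Example 2: Comparison with K-BEACON

Let $2\gamma=1$, and let $\mathbf w^\circ=\varepsilon\boldsymbol\theta$ be constant in time, with $\boldsymbol\theta=(\theta_1,\theta_2)$ standard normal. Let $\mathbf u_i=[1\ \ {\pm\omega}]^{\mathrm T}$ with independent fair signs, where $0<\omega<1/10$. Take $n=\lceil\omega^{-4}/\varepsilon\rceil$ and let $\varepsilon\to0$.

Start K-BEACON from zero and the identity matrix, whose scale does not affect the estimates. By [1, Theorem 1 and (43)], $\sum_i\delta_i^2/G_i\le\|\mathbf w^\circ\|^2$, and here $G_i\le2$. Over the first $M=\lfloor(10\omega)^{-2}\rfloor$ updates we thus have $\sum\delta_i\le\sqrt{2M}\|\mathbf w^\circ\|$.

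Consider the event $\{|\theta_1|\le1\le\theta_2\le2\}$. During these updates $\prod\rho_i=1+o(1)$, so the matrix stays at $\mathbf I+o(1)$. The second coefficient moves by at most $(\omega+o(1))\sum\delta_i\le\varepsilon/2$, so its error remains at least $\varepsilon/2$. Each sample then triggers an update with probability at least $\omega\varepsilon/4$. Hence $M$ updates occur by time $n$ with conditional probability at least $1/2$, and K-BEACON makes at least $c\omega^{-2}$ updates on average.

For LC-SMF, the instants with $\sqrt{G_i}\le1/n$ contribute at most $1$ to $K_n$. The others have $\lambda_i\le n$. Since $k_i\le\log\rho_i$, (10) shows that they contribute at most $2\log(1+2n^2\varepsilon^2)$. Theorems 1 and 2 now show that D-BEACON makes at most $C\log(1/\omega)$ updates on average.

## VI. Conclusion

An ellipsoidal recursion with an innovation check can track within a dimension-free constant of the optimal nonlinear filter. The factor is 5.1 for Gaussian systems in uniform noise, and it remains universal for log-concave systems in symmetric log-concave noise. These guarantees concern cumulative output prediction errors and assume a known noise law. The constants in Theorem 2 have not been optimized. Asymmetric noise, and feedback for non-Gaussian systems, are not covered.

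## Appendix A: Proof of Theorem 1

Rescale so that $2\gamma=1$, and condition on the seed. The vector $\boldsymbol\theta$ of Section III-C is standard normal, and $I_n=I(\boldsymbol\theta;y^n)$. We use Prékopa's theorem that marginals and convolutions of log-concave laws are log-concave.

*Step 1: The quadratic form does not grow on average.* We claim that, for each fixed $\Delta$ and $e=\Delta+v$, the rule (6) satisfies

$$\mathbb E[\rho(\Delta-b)^2]\le\Delta^2. \tag{14}$$

By symmetry, let $\Delta\ge0$. Then $x=e-1/2$ is uniform on $[\Delta-1,\Delta]$ and $\delta=\max\{x,0\}$. Put $\varphi(x)=\rho(\Delta-b)^2-\Delta^2$.

For $x\le0$, we have $\varphi=0$. For $x>1$, we have $b=e$ and $\rho=4x^2$, so $\varphi\le x^2-\Delta^2\le0$. For $0<x\le1$,

$$\varphi(x)=4(\Delta-3x/2)^2-\Delta^2=\frac{d}{dx}\big[3x(\Delta-x)^2\big].$$

The integral of this last piece is $0$ if $\Delta\le1$. It is $3(\Delta-1)(\Delta-2)\le0$ if $1<\Delta<2$, and the piece is absent if $\Delta\ge2$. This proves (14). By (9), $V_i(\boldsymbol\theta)$ is a nonnegative supermartingale, so $\mathbb EV_n(\boldsymbol\theta)\le\mathbb E\|\boldsymbol\theta\|^2$.

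*Step 2: Each update accounts for one bit.* Let $g_i$ be the density of $\mathcal N(\boldsymbol\theta_i,\mathbf S_i)$, and let $\Pi$ be the posterior of $\boldsymbol\theta$ given $y^n$. Since $\mathrm{KL}(\Pi\|g_n)\ge0$,

$$\mathrm{KL}(\Pi\|g_0)\ge\mathbb E_\Pi\log\frac{g_n}{g_0}=\frac12\sum_i\log\rho_i+\frac12\mathbb E_\Pi\big[\|\boldsymbol\theta\|^2-V_n(\boldsymbol\theta)\big].$$

At an update, $\frac12\log\rho_i=\log2+\log^+\delta_i$. Taking expectations gives

$$I_n\ge(\log2)\,\mathbb EN_n+\mathbb E\sum_i\log^+\delta_i, \tag{15}$$

which proves the first part of (11).

*Step 3: Information forces violations.*

*Lemma 1:* Let $s$ be log-concave and independent of $v$, which is uniform on $[-\frac12,\frac12]$. Put $y=s+v$ and $\alpha=\min_a\mathrm{Prob}\{|y-a|>\frac12\}$. Then, for every real $t$,

$$H(y)\le3.532\,\alpha+\mathbb E\log^+\big(|y-t|-\tfrac12\big).$$

*Proof:* If $s$ is constant, then $H(y)=0$. Otherwise $y$ has the continuous log-concave density $r(x)=\mathrm{Prob}\{|s-x|\le\frac12\}$. Let $\mathcal A=[a-\frac12,a+\frac12]$ have the largest possible mass $\bar\alpha=1-\alpha$.

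By optimality, $r$ takes the same value $r_0$ at both ends of $\mathcal A$. Adding the two values gives $2r_0=\mathrm{Prob}\{|s-a|\le1\}\ge\bar\alpha$. By log-concavity, $r\ge r_0$ on $\mathcal A$ and $r\le r_0$ elsewhere. In particular, $r_0\le\bar\alpha$.

By Jensen's inequality, $\mathcal A$ contributes at most $-\bar\alpha\log\bar\alpha$ to $H(y)$. On either tail, write $r=r_0\exp(-\phi(x))$, where $x$ is the distance from $\mathcal A$. Convexity and $\phi(0)=0$ give $\phi\le x\phi'$, so integration by parts yields $\int r\phi\le\int r$. Therefore

$$H(y)\le-\bar\alpha\log\bar\alpha+\alpha(1-\log r_0)\le-\log\bar\alpha+(1+\log2)\alpha. \tag{16}$$

If $\alpha\le2/3$, then $-\log\bar\alpha\le\frac32(\log3)\alpha$, and (16) is at most $3.35\alpha$.

Suppose that $\alpha>2/3$, and put $X=\alpha/(2\bar\alpha)>1$. Any interval of length $1+2x$ has mass at most $\bar\alpha+2xr_0\le\bar\alpha(1+2x)$. Hence

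$$\mathbb E\log^+\big(|y-t|-\tfrac12\big)\ge\int_1^X\frac{\alpha-2\bar\alpha x}{x}\,dx=\alpha\log X-\alpha+2\bar\alpha .$$

Subtracting this from the right side of (16) leaves

$$-\alpha\log\alpha-\bar\alpha\log\bar\alpha-2\bar\alpha+(2+2\log2)\alpha .$$

By Gibbs' inequality, the first two terms sum to at most $2\bar\alpha-\alpha\log(1-\mathrm e^{-2})$. Finally, $2+2\log2-\log(1-\mathrm e^{-2})<3.532$. ∎

Since $H(v_i)=0$, the chain rule gives $I_n=\sum_iH(y_i\mid y^{i-1})$. This is finite because the regressors are bounded, so both terms in (15) are finite. Given $y^{i-1}$, the law of $\boldsymbol\theta$ is a Gaussian restricted to an intersection of slabs. Thus $s_i$ is conditionally log-concave. Lemma 1 with $t=\hat s_i$, together with (3), gives

$$I_n\le3.532\,\mathcal L_n^*+\mathbb E\sum_i\log^+\delta_i .$$

Comparing with (15) and using $3.532/\log2<5.1$ proves the second part of (11). ∎

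## Appendix B: Lemmas for Theorem 2

We use three standard facts [22], [23]. A centered log-concave variable with variance $W$ has third absolute moment at most $CW^{3/2}$. Its density is at most $W^{-1/2}$. The even log-concave density $p$ satisfies $p(0)\le1/(\sqrt2\sigma)$.

*Lemma 2:* For $t,z>0$:

(a) $h$ is even and nondecreasing on $[0,\infty)$, and $h(zt)\le\lceil z\rceil^2h(t)$.

(b) $c\min\{1,t^2/\sigma^2\}\le h(t)\le t/(\sqrt2\sigma)$.

(c) $h(zt)\le2zh(t)$ if $z\le1$ and $t\le\sigma$.

(d) $h(t)\le J(t)\le8h(t)$. Consequently, $c\,h(\sqrt{G_i})\le k_i\le C\,h(\sqrt{G_i})$.

*Proof:* The function $1-h=\sqrt p*\sqrt p$ is even and log-concave, and $\sqrt h$ is subadditive by the triangle inequality in $L^2$. This gives (a).

The total variation distance between $p$ and its shift by $t$ is $d=\mathrm{Prob}\{|v|\le t/2\}$, and $d^2/2\le h(t)\le d\le tp(0)$. At $t=4\sigma$, Chebyshev's inequality gives $d\ge3/4$. With (a), this proves (b).

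For (c), the function $B=-\log(1-h)$ is convex with $B(0)=0$. By (b), $h\le B\le2h$ on $[0,\sigma]$.

For (d), the ratio $(x-y)^2/(x+y)$ lies between $(\sqrt x-\sqrt y)^2$ and twice that value. Thus $h(2t)\le J(t)\le2h(2t)$, and (a) applies. In Case 2, both $k_i$ and $h(\sqrt{G_i})$ lie in $[c,1]$. ∎

*Lemma 3:* Let $0<\epsilon\le\sigma$, $J=J(\epsilon)$ and $\mu(\Delta)=\mathbb E\chi_\epsilon(\Delta+v)$. Then $\mu$ is odd and nondecreasing, and for every $\Delta$,

$$\Delta^2\le\Delta\mu(\Delta)+\epsilon^2, \tag{17}$$

$$J\,\mathbb E\chi_\epsilon(\Delta+v)^2\le144\epsilon^2+32\Delta\mu(\Delta), \tag{18}$$

$$|\mu(\Delta)|\le C(\epsilon+\Delta^2/\epsilon). \tag{19}$$

*Proof:* Write $\gamma=\gamma_\epsilon$ and $\chi_\epsilon=(8\epsilon/J)\phi+2\zeta$. Here $\phi$ and $\zeta$ are odd and vanish on $[-\gamma,\gamma]$, with $\phi(x)=\psi_\epsilon(x)$ and $\zeta(x)=x-\gamma$ for $x>\gamma$.

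By log-concavity, $\psi_t(x)$ is nondecreasing in $x$. Since $\psi_t(x)=\psi_x(t)$, it is also nondecreasing in $t$. Hence $\phi$, $\zeta$ and $\mu$ are odd and nondecreasing, and we may take $\Delta\ge0$.

With $p_\Delta(x)=p(x-\Delta)+p(x+\Delta)$, we have

$$\mathbb E\phi(\Delta+v)=\int_0^\infty\phi\,\psi_\Delta\,p_\Delta,\qquad \mathbb E\phi(\Delta+v)^2=\int_0^\infty\phi^2p_\Delta .$$

Both equal $J/2$ at $\Delta=\epsilon$. The second is nondecreasing in $\Delta$, because $p$ is even and unimodal. It follows that

$$\begin{aligned}
&\mathbb E\phi(\Delta+v)^2\le J/2 &&(\Delta\le\epsilon),\\
&\mathbb E\phi(\Delta+v)^2\le\mathbb E\phi(\Delta+v)\le J(\Delta) &&(\Delta\ge\epsilon).
\end{aligned} \tag{20}$$

To prove (17), it suffices to show that $\mu(\Delta)\ge\Delta$ for $\Delta\ge\epsilon$. If $\Delta\ge2\gamma$, then $\mu(\Delta)\ge2\mathbb E\zeta(\Delta+v)\ge2(\Delta-\gamma)\ge\Delta$.

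Now let $\epsilon\le\Delta\le2\gamma$. Almost everywhere, $\phi$ is a positive mixture of the functions $\mathrm{sgn}(x)\mathbf 1\{|x|>\tau\}$ with $\tau\ge\gamma$. The mean of such a function at $\Delta+v$ is $F(\Delta)=\mathrm{Prob}\{|v-\tau|\le\Delta\}$. We claim that

$$F(\Delta)\ge\frac{\Delta}{4\epsilon}F(\epsilon).$$

For $\Delta\le2\epsilon$, this follows from monotonicity. For $\Delta>2\epsilon$, let $g(t)=\mathrm{Prob}\{\tau-t<v<\tau\}$. This function is convex on $[0,\tau]$, and $F(\epsilon)\le2g(\epsilon)$. Therefore $F(\Delta)\ge g(\Delta/2)\ge\Delta g(\epsilon)/(2\epsilon)$, which proves the claim. Mixing over $\tau$ gives $\mathbb E\phi(\Delta+v)\ge J\Delta/(8\epsilon)$, and so $\mu(\Delta)\ge\Delta$.

For (18), the definition of $\gamma$ gives

$$J/2\le\psi_\epsilon(\gamma)\,\mathrm{Prob}\{|v|\le\epsilon\}\le2\epsilon p(0)\psi_\epsilon(\gamma).$$

Also, (20) at $\Delta=0$ gives $\psi_\epsilon(\gamma)^2\,\mathrm{Prob}\{|v|>\gamma\}\le J/2$. Together these yield $\mathrm{Prob}\{|v|>\gamma\}\le4\epsilon^2/(\sigma^2J)$.

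The tail function of $|v|$ is log-concave and hence submultiplicative. Thus $\mathbb E\zeta(v)^2\le\sigma^2\mathrm{Prob}\{|v|>\gamma\}\le4\epsilon^2/J$. Since $\zeta$ is 1-Lipschitz, $\mathbb E\zeta(\Delta+v)^2\le8\epsilon^2/J+2\Delta^2$. Consequently,

$$J\,\mathbb E\chi_\epsilon(\Delta+v)^2\le\frac{128\epsilon^2}{J}\mathbb E\phi(\Delta+v)^2+64\epsilon^2+16\Delta^2 .$$

If $\Delta\le\epsilon$, this is at most $144\epsilon^2$ by (20). If $\Delta\ge\epsilon$, then (20) bounds the first term by $16\epsilon\mu(\Delta)$. The first and last terms are then each at most $16\Delta\mu(\Delta)$. This proves (18).

Finally, for $\Delta\ge\epsilon$, (20) and Lemma 2 give $\mu(\Delta)\le8\epsilon J(\Delta)/J+2\Delta\le C\Delta^2/\epsilon$. Monotonicity of $\mu$ gives (19) for all $\Delta$. ∎

*Lemma 4:* If $s$ is log-concave with variance $W$ and independent of $v$, then

$$I(s;s+v)\le C_0\,h(\sqrt W)+\tfrac12\log^+(W/\sigma^2),$$

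where $C_0$ is universal.

*Proof:* If $W\ge\sigma^2$, then $H(s+v)\le\frac12\log(4\pi\mathrm eW)$ and $H(v)\ge-\log p(0)\ge\frac12\log(2\sigma^2)$. The claim follows because $h(\sqrt W)\ge c$.

Now let $0<\epsilon=\sqrt W<\sigma$, and center $s$. Let $Z$ have density $\frac12\exp(-|z|)$, and put $r(x)=\mathbb E\,p(x-\epsilon Z)$. Then $\log r$ is $(1/\epsilon)$-Lipschitz.

We first show that $p\le Cr$. For $|x|\ge\epsilon/2$, this follows from $p(|x|-\epsilon z)\ge p(x)$ for $0\le z\le1$. For $|x|<\epsilon/2$, it follows from the Lipschitz property and

$$r(0)\ge\mathbb E\,p(\sigma Z)=\frac{\mathbb E\exp(-|v|/\sigma)}{2\sigma}\ge\frac1{2\mathrm e\sigma}\ge c\,p(0).$$

Hence $p(x-t)\le C\exp(|t|/\epsilon)\,r(x)$ for all $x$ and $t$.

Densities with $f\le Mg$ satisfy $\mathrm{KL}(f\|g)\le(2+\log M)\int(\sqrt f-\sqrt g)^2$ [24]. By convexity of the squared Hellinger distance and Lemma 2(a),

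$$\mathrm{KL}\big(p(\cdot-t)\,\|\,r\big)\le C(1+|t|/\epsilon)\,\mathbb E\,h(t-\epsilon Z)\le C(1+|t|/\epsilon)^3h(\epsilon).$$

Now use $I(s;s+v)\le\mathbb E\,\mathrm{KL}(p(\cdot-s)\|r)$ and the bound on the third moment. ∎

The *slicing theorem* [17] provides a universal constant $L$ such that every isotropic log-concave density on $\mathbb R^d$ is bounded by $L^d$, for every $d$. See [19] for the equivalence of its formulations. Put $\beta=2\pi\mathrm eL^2$.

*Lemma 5:* If $\boldsymbol\theta$ is isotropic and log-concave, then for every $\mathbf M\succeq\mathbf 0$ and every $\mathbf m$,

$$\mathbb E\exp\Big(-\frac\beta2(\boldsymbol\theta-\mathbf m)^{\mathrm T}\mathbf M(\boldsymbol\theta-\mathbf m)\Big)\le\det(\mathbf I+\mathbf M)^{-1/2}.$$

*Proof:* Rotate so that $\mathbf M=\mathrm{diag}(\boldsymbol\nu)$, and let $\Phi(\boldsymbol\nu)$ be the logarithm of the left side. The coordinates with $\nu_j>0$ form an isotropic log-concave vector. Bounding its density by the slicing theorem and integrating the Gaussian factor gives

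$$\Phi(\boldsymbol\nu)\le-\frac12\sum_{j:\,\nu_j>0}(1+\log\nu_j).$$

By Hölder's inequality, $\Phi$ is convex. Replace each $\nu_j<1$ by a Bernoulli variable with mean $\nu_j$, and apply the last bound to the resulting random vector. Jensen's inequality gives

$$\Phi(\boldsymbol\nu)\le-\frac12\sum_{\nu_j<1}\nu_j-\frac12\sum_{\nu_j\ge1}(1+\log\nu_j)\le-\frac12\sum_j\log(1+\nu_j).\qquad∎$$

## Appendix C: Proof of Theorem 2

We use the static form of Section III-C. Now $\boldsymbol\theta$ is isotropic and log-concave, while $\mathbf a_i$, $\mathbf S_i$, $G_i$ and $k_i$ are deterministic. We have $\lambda_i=\rho_ik_i/G_i$. In Case 1, $\rho_i\le2$, and in Case 2, $\lambda_i=1/\sigma^2$. The middle inequalities in (12) and (13) hold because LC-SMF is causal.

*Upper bounds.* Apply (9) with $\mathbf z=(\mathbf I-\mathbf S_n)\boldsymbol\theta$. Then $D_i=\Delta_i-\eta_i$, where $\eta_i=\mathbf a_i^{\mathrm T}\mathbf S_n\boldsymbol\theta$, and

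$$V_i-V_{i-1}=\lambda_i\big(D_i^2-2D_i\chi_i+k_i\chi_i^2\big). \tag{21}$$

Since $\mathbf S_n^2\preceq\mathbf S_n\preceq\mathbf S_i$ and $\mathbf a_i^{\mathrm T}\mathbf S_i\mathbf a_i=G_i/\rho_i$, we have $\mathbb E\eta_i^2\le G_i/\rho_i$. Similarly,

$$\mathbb EV_0\le\mathrm{tr}(\mathbf I-\mathbf S_n)=\sum_i\lambda_i\mathbf a_i^{\mathrm T}\mathbf S_n\mathbf a_i\le K_n .$$

In Case 2, averaging the bracket in (21) over $v_i$ gives $\eta_i^2-(1-k_i)\Delta_i^2+k_i\sigma^2$. Hence $\mathbb E[V_i-V_{i-1}]\le2k_i-(k_i/G_i)\mathbb E\Delta_i^2$.

In Case 1, drop the index $i$. By (18), the average of the bracket over $v_i$ is at most

$$D^2-2D\mu(\Delta)+\tfrac12\Delta\mu(\Delta)+\tfrac94G .$$

We have $D^2\le\frac98\Delta^2+9\eta^2$. Considering separately $|\Delta|\ge16|\eta|$ and its complement, we also have

$$2\eta\mu(\Delta)\le\tfrac18\Delta\mu(\Delta)+2|\eta|\,\mu(16|\eta|).$$

With (17), the average of the bracket is therefore at most

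$$-\tfrac14\Delta^2+4G+9\eta^2+2|\eta|\,\mu(16|\eta|).$$

The variable $\eta$ is centered and log-concave with variance at most $G$. By (19), the last two terms have expectation at most $CG$.

In both cases, then, $\mathbb E[V_i-V_{i-1}]\le Ck_i-\frac14(k_i/G_i)\mathbb E\Delta_i^2$. Summing and using $V_n\ge0$ proves the upper bound in (13). Lemma 2 gives $h(\Delta_i)\le Ck_i(1+\Delta_i^2/G_i)$, which proves the upper bound in (12).

*Lower bounds.* The idea is that predictions much more accurate than $\sqrt{G_i}$ would require more information than the corresponding samples can supply.

Let $W_i=\mathrm{Var}(s_i\mid y^{i-1})$. All posteriors of $\boldsymbol\theta$ are log-concave, so the chain rule and Lemma 4 give

$$I(\boldsymbol\theta;y^n)\le\sum_i\mathbb E\Big[C_0h(\sqrt{W_i})+\tfrac12\log^+(W_i/\sigma^2)\Big]<\infty. \tag{22}$$

Let $t\in(0,1)$ be a small universal constant, chosen below. Call $i$ *easy* if $W_i\le t^2G_i$, and *hard* otherwise. Let $\mathcal T$ consist of the easy indices and all indices in Case 2. Whether $i\in\mathcal T$ is determined by $y^{i-1}$.

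Fix $y^n$, and let $\Pi$ and $\Pi_0$ be the posterior and the prior. We use the variational inequality $\mathrm{KL}(\Pi\|\Pi_0)\ge\mathbb E_\Pi g-\log\mathbb E_{\Pi_0}\exp g$. Take for $g$ the exponent in Lemma 5, with $\mathbf m$ the posterior mean and $\mathbf M=\sum_{i\in\mathcal T}\lambda_i\mathbf a_i\mathbf a_i^{\mathrm T}$. Lemma 5 and (10) yield

$$\mathrm{KL}(\Pi\|\Pi_0)\ge\frac12\sum_{i\in\mathcal T}\big[\log\rho_i-\beta\lambda_i\mathrm{Var}(s_i\mid y^n)\big].$$

Both $\mathbb E[s_i\mid y^{i-1}]$ and $y_i$ are estimators of $s_i$, so $\mathbb E[\mathrm{Var}(s_i\mid y^n)\mid y^{i-1}]\le\min\{W_i,\sigma^2\}$. Taking expectations and comparing with (22) gives $\sum_i\mathbb EZ_i\le0$, where

$$Z_i=\tfrac12\mathbf 1\{i\in\mathcal T\}\big[\log\rho_i-\beta\lambda_i\min\{W_i,\sigma^2\}\big]-C_0h(\sqrt{W_i})-\tfrac12\log^+\frac{W_i}{\sigma^2}.$$

Suppose that $i$ is easy and in Case 1. Then $\log\rho_i\ge k_i$ and $\lambda_iW_i\le2t^2k_i$. Lemma 2(c) and (d) give $h(\sqrt{W_i})\le128tk_i$, and the last term of $Z_i$ vanishes. Hence $Z_i\ge k_i/4$ for small $t$.

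Suppose that $i$ is easy and in Case 2, and put $x=G_i/\sigma^2>1$. By Lemma 2(b),

$$Z_i\ge\tfrac12\log(1+x)-C_1\min\{1,t\sqrt x\}-\tfrac12\log^+(t^2x),\qquad C_1=C_0+\beta/2 .$$

If $x\le1/t$, this is at least $\frac12\log2-C_1\sqrt t$. If $x>1/t$, it is at least $\frac12\log(1/t)-C_1$. Again $Z_i\ge1/4\ge k_i/4$ for small $t$. Fix such a $t$.

Suppose that $i$ is hard. Then $h(\sqrt{W_i})\ge ck_i$ by Lemma 2. Put $U_i=W_i/\max\{G_i,\sigma^2\}$. In Case 1, $i\notin\mathcal T$ and $U_i=W_i/\sigma^2$. In Case 2, we have $\lambda_i\min\{W_i,\sigma^2\}\le1\le2k_i$ and $\log^+(W_i/\sigma^2)\le\log\rho_i+\log^+U_i$. In either case,

$$Z_i\ge k_i/4-C\,h(\sqrt{W_i})-\tfrac12\log^+U_i .$$

Combining these estimates with $\sum_i\mathbb EZ_i\le0$, we obtain

$$K_n\le C\sum_i\mathbb E\Big[\mathbf 1\{i\text{ hard}\}\big(h(\sqrt{W_i})+\log^+U_i\big)\Big]. \tag{23}$$

By Lemma 2, $U_i\le Ck_iW_i/G_i$ for all $i$, and $h(\sqrt{W_i})\le Ck_iW_i/G_i$ for hard $i$. Since $\mathbb EW_i=\mathrm{MMSE}_i$, (23) proves the lower bound in (13).

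For (12), note that for any $a\in(0,1)$,

$$\log^+U_i\le aU_i+\mathbf 1\{U_i>1\}\log(1/a).$$

If $U_i>1$, then $h(\sqrt{W_i})\ge c$. The upper bound in (13) gives $\sum_i\mathbb EU_i\le CK_n$. For a small universal $a$, the terms $aU_i$ can thus be absorbed into the left side of (23). This leaves $K_n\le C\sum_i\mathbb E\,h(\sqrt{W_i})$.

Finally, when $W_i>0$, the conditional density of $s_i$ is at most $W_i^{-1/2}$. Any causal predictor therefore errs by at least $\sqrt{W_i}/4$ with conditional probability at least $1/2$. By Lemma 2(a),

$$\mathbb E\,h(s_i-\tilde s_i)\ge\tfrac1{32}\,\mathbb E\,h(\sqrt{W_i}).$$

Hence $\mathcal L_n^*\ge cK_n$. ∎
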